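# Sharp Relatively Weakly Convex Problems and Projected Subgradient Methods: When Do the Iterates Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normalized projected subgradient algorithm on sharp, relatively weakly convex problems in $\mathbb R^n$ with a compact solution set. The method runs in a tube around that set, with nonincreasing, vanishing and nonsummable step-sizes $\alpha_k$. The distance to the solution set tends to zero, but the iterates may slide along the set forever. For kernels with a $\nu$-Hölder gradient, we prove that the iterates converge if $\sum_k\alpha_k^{1+\nu/(1+\nu)}<\infty$. Every sequence violating this condition fails on some such problem, in each dimension $n\ge 2\lfloor 1/\nu\rfloor+8$. In particular, square-summability is not enough. For an arbitrary kernel, $\sum_k\alpha_k^{1+1/(8n+3)}<\infty$ suffices. Consequently, a step-size sequence guarantees convergence on all these problems, in all dimensions, exactly when $\sum_k\alpha_k^p<\infty$ for every $p>1$.

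**Keywords.** Relatively weakly convex functions, sharpness, projected subgradient methods, convergence of iterates.

**Mathematics Subject Classification.** 90C26, 49J52, 65K05, 52A41.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in X}f(x),\tag{1.1}$$
with the following hypotheses in force throughout.

**Assumption 1.1 (Basic assumptions).**

- **(a)** $h$ is a Legendre kernel on $\mathbb R^n$, and $X\subseteq\operatorname{int}\operatorname{dom}h$ is closed and convex.
- **(b)** For some $\rho>0$, the function $f+\rho h$ is finite and convex on an open convex set containing $X$.
- **(c)** The solution set $\mathcal X^*$ of (1.1) is nonempty and compact. The optimal value is $f^*$.
- **(d)** For some $\mu>0$, we have $f(x)-f^*\ge\mu\operatorname{dist}(x;\mathcal X^*)$ on $X$.

Property (b) is relative weak convexity, which Zhang and He [14] used to analyze mirror descent. Property (d) is sharpness. Subgradient methods under sharpness were studied for weakly convex functions by Davis, Drusvyatskiy, MacPhee and Paquette [6], and for paraconvex functions in [10]. Rahimi and Ahookhosh [9] extended this theory to relatively weakly convex functions for the projected subgradient algorithm (PSGA). Further bounds on the distance to $\mathcal X^*$ appear in [12].

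With geometrically decaying steps, the iterates converge because their path has finite length. For nonsummable steps, the theorems of [9] control distances, values and cluster points. The abstract of [9] also asserts convergence of the iterates to a minimizer, which is a stronger property when $\mathcal X^*$ is a continuum.

For convex objectives, square-summable steps give this property by a quasi-Fejér argument [1]. For semialgebraic objectives, Lai and Song [7] proved it for bounded runs with steps of order $1/k$, and Chzhen and Schechtman [5] gave another proof. Both proofs use stratifications, which a general kernel does not have. Ríos-Zertuche [11] constructed nonconvergent runs on path-differentiable functions. To our knowledge, the question has remained open under Assumption 1.1.

### 1.1 Contribution

The following results concern runs inside a tube around $\mathcal X^*$, with nonincreasing, vanishing and nonsummable step-sizes.

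**(i) An exact condition for Hölder kernels.** If $\nabla h$ is locally $\nu$-Hölder, then $\sum_k\alpha_k^{1+\nu/(1+\nu)}<\infty$ implies convergence (Theorem 4.2). If the series diverges and $n\ge2\lfloor1/\nu\rfloor+8$, we construct a nonconvergent run that meets the assumptions and step-size bound of [9] (Theorem 4.3). Thus the assertion in the abstract of [9] fails for its diminishing and square-summable rules. The theorems of [9] are not contradicted.

**(ii) Convergence for every kernel.** With no modulus of continuity for $\nabla h$, the condition $\sum_k\alpha_k^{1+1/(8n+3)}<\infty$ implies convergence (Theorem 4.2). In particular, harmonic steps always work.

**(iii) Thresholds and rates.** We characterize the step-size sequences that work in all dimensions. For steps of order $k^{-r}$, the critical exponent in $\mathbb R^n$ is $1-\Theta(1/n)$. For $\nu$-Hölder kernel gradients, $\frac{1+\nu}{1+2\nu}<r<1$ and $n\ge2\lfloor1/\nu\rfloor+8$, we also find the exact worst-case order of $\|x_k-x^*\|$ (Corollaries 4.4 and 4.5).

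### 1.2 Organization

Section 2 collects notation and basic facts. Section 3 contains the geometric results on kernels. Section 4 applies them to PSGA, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

The closed unit ball is $\mathbb B$, and $|I|$ is the length of an interval $I$. For a convex body $K$, put $\operatorname{wid}_K(d)=\max_{p,q\in K}\langle p-q,d\rangle$. For $\nu\in(0,1]$ we always write
$$\sigma=\frac{\nu}{1+\nu}\in\left(0,\tfrac12\right].$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

**Fact 2.1 (Widths and volumes).** Let $K'\subseteq K$ be convex bodies in $\mathbb R^n$, and let $d\neq0$.

- **(a)** $\operatorname{vol}K'/\operatorname{vol}K\le n\operatorname{wid}_{K'}(d)/\operatorname{wid}_K(d)$.
- **(b)** If $\bar p$ is the centroid of $K$, then $\max_{p\in K}\langle p-\bar p,d\rangle\ge\operatorname{wid}_K(d)/(n+1)$.

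Part (a) holds because $K$ contains a double cone of full height over its largest section orthogonal to $d$. Part (b) is the Minkowski–Radon inequality [4].

### 2.2 Bregman distance

A Legendre kernel is strictly convex and $C^1$ on the interior of its domain. Its Bregman distance is $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. We use the same notation for other convex $C^1$ functions. It satisfies
$$D_h(y,z)=D_h(y,y')+D_h(y',z)+\langle\nabla h(y')-\nabla h(z),y-y'\rangle.\tag{2.1}$$
On $X$, the Fréchet subdifferential of $f$ is $\partial f=\partial(f+\rho h)-\rho\nabla h$. Hence
$$f(y)\ge f(x)+\langle\zeta,y-x\rangle-\rho D_h(y,x)\qquad(x,y\in X,\ \zeta\in\partial f(x)).\tag{2.2}$$

### 2.3 Sharpness and tubes

**Definition 2.2 (Tube).** A set $\mathcal T=\{x\in X:\operatorname{dist}(x;\mathcal X^*)\le R\}$ is a *tube* if, for some $\beta\in(0,1)$, every $x\in\mathcal T$ has a nearest solution $\bar x$ with $\rho D_h(\bar x,x)\le\beta\mu\|x-\bar x\|$.

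Every small $R>0$ gives a tube, since $\nabla h$ is uniformly continuous on compact subsets of $X$. Under the growth condition $D_h(\bar x,x)\le G_h\|x-\bar x\|^{1+\nu}$ of [9], one can take $R=(\beta\mu/(\rho G_h))^{1/\nu}$.

Let $L$ bound the subgradients on $\mathcal T$. For $x\in\mathcal T\setminus\mathcal X^*$ and $\zeta\in\partial f(x)$, sharpness and (2.2) give
$$\langle\zeta,x-\bar x\rangle\ge(1-\beta)\mu\|x-\bar x\|,\qquad\|\zeta\|\ge(1-\beta)\mu,\qquad f(x)-f^*\le(L+\mu)\|x-\bar x\|.\tag{2.3}$$

## 3 Kernels along curves

Near $\mathcal X^*$, the convex functions $f-f^*+\rho h$ and $\rho h$ almost agree. The velocity of a subgradient method is therefore a difference of two approximate subgradients of one function. We study how far such a motion can go.

### 3.1 A speed limit in dimension $n$

**Proposition 3.1 (Speed limit).** For each $n$ there is $V_0>0$ with the following property. Let $x:[0,T]\to\mathbb R^n$ be Lipschitz, with $\dot x=p^+-p^-$ almost everywhere, where $p^\pm:[0,T]\to\mathbb B$ are measurable. Suppose that a function $H$ and a number $\varepsilon>0$ satisfy
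$$H(t')\ge H(t)+\langle p^\pm(t),x(t')-x(t)\rangle-\varepsilon\tag{3.1}$$
for all $t,t'$ and both signs. Then
$$\operatorname{diam}x([0,T])\le\max\{VT,\ \varepsilon V^{-(8n+2)}\}\qquad(0<V\le V_0).$$

*Proof.* As in the analysis of cutting-plane methods [8], we use a volume as a potential. Put $\eta=V^2\le\frac14$. For a closed interval $I$, let
$$D_I=\operatorname{diam}x(I),\qquad K_I=\overline{\operatorname{conv}}\{p^\pm(t):t\in I\}+\eta\mathbb B.$$

*Claim.* If $D_I\ge v|I|$ with $v>0$, and $\varepsilon\le\eta D_I$, then some closed subinterval $I'$ satisfies
$$D_{I'}=\eta D_I,\qquad D_{I'}\ge\tfrac v4|I'|,\qquad\operatorname{vol}K_{I'}\le\lambda\operatorname{vol}K_I,$$
where $\lambda^2=5\cdot2^{n+3}n(n+1)\eta/v$.

Write $D=D_I$ and $K=K_I$. Let $e$ be the unit direction of a chord of $x(I)$ of length $D$. Integrating $\dot x$ between its endpoints shows that $ve\in K-K$. Hence
$$\operatorname{wid}_K(d)\ge v|\langle e,d\rangle|\quad\text{for all }d.\tag{3.2}$$

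Cut $I$ into consecutive pieces whose images have diameter $\eta D$, followed by a remainder whose image has smaller diameter. Call a piece $I'$ *fast* if $D_{I'}\ge v|I'|/4$. The diameters for the other pieces add up to at most $D/4$, and the remainder contributes at most $D/4$. So the values of $\langle e,x(t)\rangle$ on the fast pieces fill a compact set of measure at least $D/2$. This proves the claim if $\lambda\ge1$.

Let $\lambda<1$, and suppose that every fast piece has $\operatorname{vol}K_{I'}>\lambda\operatorname{vol}K$. Put $N=\lceil2^n/\lambda\rceil\le2^{n+1}/\lambda$. Choose times $t_1,\dots,t_N$ in fast pieces $I_1,\dots,I_N$ so that the numbers $\langle e,x(t_i)\rangle$ are pairwise at least $D/(2N)$ apart. Write $K_i=K_{I_i}$.

For $t\in I_i$, (3.1) gives $H(t)\ge H(t_i)-2\eta D$. Using (3.1) again, taking convex hulls and adding $\eta\mathbb B$, we obtain
$$H(t')\ge H(t_i)+\langle p,x(t')-x(t_i)\rangle-5\eta D\qquad(p\in K_i,\ t'\in I).$$
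Fix $i\ne j$, and put $d=x(t_j)-x(t_i)$ and $\Delta=H(t_j)-H(t_i)$. Then
$$\max_{p\in K_i}\langle p,d\rangle\le\Delta+5\eta D,\qquad\min_{p\in K_j}\langle p,d\rangle\ge\Delta-5\eta D.$$
Let $K_i'$ be $K_i$ shrunk by the factor $\frac12$ about its centroid. By Fact 2.1 and (3.2), shrinking lowers the maximum and raises the minimum by more than
$$\frac1{2(n+1)}\cdot\frac\lambda n\cdot\frac{vD}{2N}\ge5\eta D.$$
Thus $K_1',\dots,K_N'$ are disjoint subsets of $K$. Their total volume exceeds $N2^{-n}\lambda\operatorname{vol}K\ge\operatorname{vol}K$. This contradiction proves the claim.

If the asserted bound fails, we can apply the claim $4n+1$ times in succession, with $v=V,V/4,V/16,\dots$. The volume is then multiplied by at most $C_nV^{2n+1/2}$. But every $K_I$ contains a ball of radius $V^2$ and lies in $2\mathbb B$. Hence $(V^2/2)^n\le C_nV^{2n+1/2}$, which is false for small $V$. ∎

### 3.2 Kernels that permit a fast drift

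In this subsection, constants depend only on $\nu$. We start with a fractal arc whose scales reuse coordinates cyclically, an idea from Assouad's embedding theorem [2].

**Lemma 3.2 (A fractal arc).** Let $d=\lfloor1/\nu\rfloor+2$. There are $c_0>0$ and bounded maps $W,P:[0,1]\to\mathbb R^{2d}$ and $H:[0,1]\to\mathbb R$ such that, for all $s,t$,
$$\|W(t)-W(s)\|\le|t-s|^{1-\sigma},\qquad\|P(t)-P(s)\|\le|t-s|^\sigma,$$
$$H(t)-H(s)-\langle P(s),W(t)-W(s)\rangle\ge c_0|t-s|.$$

*Proof.* Identify $\mathbb R^{2d}$ with $\mathbb C^d$, with basis $e_0,\dots,e_{d-1}$. For a large $\lambda\ge2$ and $j\ge0$, put
$$W_j(t)=\lambda^{-j(1-\sigma)}e^{\mathrm i\lambda^jt}e_{j\bmod d},\qquad P_j(t)=\lambda^{-j\sigma}e^{\mathrm i\lambda^jt}e_{j\bmod d}.$$
For $i\ne j$, direct integration gives
$$\Big|\int_s^t\langle P_i,W_j'\rangle\Big|\le4\lambda^{-i\sigma-j(1-\sigma)}.\tag{3.3}$$
Also $\langle P_j,W_j'\rangle=0$. So the series
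$$W=\sum_jW_j,\qquad P=\sum_jP_j,\qquad H(t)=\sum_{i,j}\int_0^t\langle P_i,W_j'\rangle$$
converge absolutely and uniformly. The expression to be bounded below equals $\sum_{i,j}\Delta_{ij}$, where
$$\Delta_{ij}=\int_s^t\langle P_i(u)-P_i(s),W_j'(u)\rangle\,du.$$
Write $\tau=|t-s|=\lambda^{-l}>0$ and $m_j=\min\{1,\lambda^j\tau\}$.

The diagonal terms are $\Delta_{jj}=\lambda^{-j}(1-\cos\lambda^j\tau)\ge0$. The one with $j=\lfloor l\rfloor$ is at least $\tau/(3\lambda)$.

An off-diagonal term vanishes unless $|i-j|\ge d$, and it satisfies
$$|\Delta_{ij}|\le6\,\lambda^{-i\sigma}m_i\,\lambda^{-j(1-\sigma)}m_j.$$
If $\lambda^j\tau\le1$, this follows by bounding the integrand. If $\lambda^i\tau\le1$, integrate by parts first. Otherwise use (3.3).

Since $\sigma\le1-\sigma$, we have
$$\lambda^{-i\sigma}m_i\le\tau^\sigma\lambda^{-\sigma|i-l|},\qquad\lambda^{-j(1-\sigma)}m_j\le\tau^{1-\sigma}\lambda^{-\sigma|j-l|}.\tag{3.4}$$
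Because $d>1/\sigma$, we can write $\sigma=\sigma_1+\sigma_2$ with $\sigma_1d>1$ and $\sigma_2>0$. The absolute values of the off-diagonal terms then sum to at most
$$6\tau\lambda^{-\sigma_1d}\Big(\frac2{1-\lambda^{-\sigma_2}}\Big)^2\le\frac\tau{6\lambda}$$
for large $\lambda$. This proves the lower bound.

Summing (3.4) gives the two Hölder bounds up to a constant $C$. Replace $(W,P,H)$ by $(W/C,P/C,H/C^2)$. ∎

The next lemma uses a dual form of the extension formula of Azagra, Le Gruyer and Mudarra [3]. We include the proof because we need the additional conclusion (3.5).

**Lemma 3.3 (Extension).** Let $(z_m,P_m,H_m)$ be a bounded family of points, slopes and values. Put $\Delta(m',m)=H_{m'}-H_m-\langle P_m,z_{m'}-z_m\rangle$. Suppose that, for some $C_1\ge1$,
$$\|P_m-P_{m'}\|^{1/\sigma}\le C_1\Delta(m',m)\quad\text{for all }m,m'.$$
Then there is a convex function $\varphi$ with $\varphi(z_m)=H_m$ and $\nabla\varphi(z_m)=P_m$, whose gradient is $\nu$-Hölder with a constant depending only on $\nu$ and $C_1$.

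Moreover, if $m$, $v$ and $\varepsilon$ satisfy $\langle v,z_{m'}-z_m\rangle\le\frac12\Delta(m',m)+\varepsilon$ for all $m'$, then
$$\langle v,y-z_m\rangle\le D_\varphi(y,z_m)+\varepsilon+\|v\|^{1/\sigma}\quad\text{for all }y.\tag{3.5}$$

*Proof.* Put $p=1/\sigma\ge2$ and $\vartheta=2^{-p}/C_1$. The function
$$\psi(q)=\sup_m\{\langle q,z_m\rangle-H_m+\vartheta\|q-P_m\|^p\}$$
is finite, convex and superlinear. Let $\varphi$ be its conjugate.

Clarkson's inequality gives
$$\tfrac12\psi(q)+\tfrac12\psi(q')\ge\psi\big(\tfrac{q+q'}2\big)+\vartheta2^{-p}\|q-q'\|^p.$$
For $q\in\partial\varphi(y)$ and $q'\in\partial\varphi(y')$, it follows that $\langle q-q',y-y'\rangle\ge4\vartheta2^{-p}\|q-q'\|^p$. So $\varphi$ is differentiable, and $\nabla\varphi$ is Hölder with exponent $1/(p-1)=\nu$.

Next, $\vartheta\|P_m+v-P_{m'}\|^p\le\frac12\Delta(m',m)+\|v\|^p$. Under the hypothesis on $v$, this yields
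$$\psi(P_m+v)\le\langle P_m+v,z_m\rangle-H_m+\varepsilon+\|v\|^p,$$
and therefore
$$\varphi(y)\ge H_m+\langle P_m+v,y-z_m\rangle-\varepsilon-\|v\|^p.$$
The definition of $\psi$ also gives $\varphi(z_m)\le H_m$. The case $v=0$, $\varepsilon=0$ now proves the interpolation property, and the general case is (3.5). ∎

Let $n\ge2d+4$. We regard $W$ and $P$ as maps into $\mathbb R^{n-4}$, and write points of $\mathbb R^{n-3}$ as $y=(\xi,\omega)$ with $\xi\in\mathbb R$. In the counterexample, $\omega$ will advance along the arc while $\xi$ oscillates.

**Definition 3.4 (Track).** Let $c_1\in(0,1]$ and $\Lambda\ge1$. A *track* is a sequence of *cells* $m=0,1,\dots$, each with a size $A_m>0$ and a number $\xi_m\in[-1,2]$, such that $\sum_mA_m\le1$. Put
$$s_m=\sum_{j<m}A_j,\qquad z_m=(\xi_m,W(s_m)),\qquad\ell_m=A_m^{1-\sigma},\qquad V_m=A_m^\sigma.$$
The cells are grouped into consecutive finite *stages*. Each stage consists of

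- one or more *drifting* cells of a common size $A$, with $|\xi_{m+1}-\xi_m|\le c_1\ell_m$, followed by
- *resting* cells, with $\xi_{m+1}=\xi_m$, whose sizes add up to at least $\Lambda A^{2\sigma}$.

The size $A$ does not increase from one stage to the next.

Note that $V_m=\ell_m^\nu$, $V_m\ell_m=A_m$ and $\|z_{m+1}-z_m\|\le2\ell_m$.

**Proposition 3.5 (A kernel for every track).** There are constants $c_1,\Lambda_0,G$ and $C_2\ge3$ with the following property. For every track with $\Lambda\ge\Lambda_0$, there is a convex function $h_0$ on $\mathbb R^{n-3}$ whose gradient is $\nu$-Hölder with constant $G$, with $\|\nabla h_0(0)\|\le G$, such that
$$D_{h_0}(y,y')+\langle v,y-y'\rangle\ge-C_2A_m\quad\text{for all }y,\tag{3.6}$$
$$D_{h_0}(y,y')+\langle v,y-y'\rangle\ge\tfrac{c_0}4|s_m-s_{m'}|-C_2(A_m+A_{m'})\quad\text{if }\|y-z_{m'}\|\le2\ell_{m'}.\tag{3.7}$$
Here $y'$ is any point with $\|y'-z_m\|\le2\ell_m$, and $v$ is any vector with $\|v\|\le V_m$ whose first coordinate vanishes if $m$ is resting.

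*Proof.* Consider the two families of data
$$\big(W(s_m),\,P(s_m),\,H(s_m)\big)\qquad\text{and}\qquad\big(z_m,\,(\xi_m,P(s_m)),\,\tfrac12\xi_m^2+H(s_m)\big).$$
Put $\tau=|s_m-s_{m'}|$ and $\chi=|\xi_m-\xi_{m'}|$. By Lemma 3.2, $\Delta(m',m)$ is at least $c_0\tau$ for the first family and at least $c_0\tau+\chi^2/2$ for the second. Since $\chi\le3$ and $1/\sigma\ge2$, Lemma 3.3 applies to both. It gives functions $h_1$ and $h_2$ whose gradients have a Hölder constant $G_1$ depending only on $\nu$. Set
$$K=4G_1+2,\qquad c_1=\min\{1,c_0/(4K)\},\qquad\Lambda_0=4K^2/c_0.$$

Young's inequality gives
$$KV_m\|W(s_{m'})-W(s_m)\|\le KA_m^\sigma\tau^{1-\sigma}\le\tfrac{c_0}4\tau+CA_m.$$
If $m$ is drifting, we also have
$$KV_m\chi\le\tfrac{c_0}4\tau+\tfrac14\chi^2.$$
Indeed, suppose that $m'$ lies in the same or an earlier stage. Every drifting cell $j$ between $m$ and $m'$ has $V_m\ell_j\le A_j$, so $V_m\chi\le c_1\tau$. If instead $m'$ lies in a later stage, the resting cells give $\tau\ge\Lambda_0V_m^2$, and we use $KV_m\chi\le K^2V_m^2+\chi^2/4$.

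We may thus apply (3.5) to all vectors of norm $KV_m$. This gives
$$KV_m\|y-z\|\le D_\varphi(y,z)+CA_m\quad\text{for all }y$$
in two cases: $(\varphi,z)=(h_1,W(s_m))$ for every $m$, and $(\varphi,z)=(h_2,z_m)$ for drifting $m$.

If $\|y'-z\|\le2\ell_m$, then $\|\nabla\varphi(y')-\nabla\varphi(z)\|\le2G_1V_m$ and $D_\varphi(y',z)\le CA_m$. In both cases, (2.1) therefore yields
$$D_\varphi(y,y')-V_m\|y-y'\|\ge\tfrac12D_\varphi(y,z)-CA_m.\tag{3.8}$$

Let $h_0(\xi,\omega)=h_1(\omega)+h_2(\xi,\omega)$. Use (3.8) for $h_1$ to absorb the $\omega$-component of $v$. If $m$ is drifting, use it for $h_2$ to absorb the first component. For $y=(\xi,\omega)$, we get
$$D_{h_0}(y,y')+\langle v,y-y'\rangle\ge\tfrac12D_{h_1}(\omega,W(s_m))-CA_m.$$
This proves (3.6). If $\|y-z_{m'}\|\le2\ell_{m'}$, then (2.1) and Lemma 3.2 give
$$D_{h_1}(\omega,W(s_m))\ge c_0\tau-2\tau^\sigma A_{m'}^{1-\sigma}\ge\tfrac{c_0}2\tau-CA_{m'},$$
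which proves (3.7). ∎

## 4 Projected subgradient algorithm

We analyze the method of [9].

> **Algorithm 1 (PSGA).** Given $x_0\in X$ and step-sizes $\alpha_k>0$, for $k=0,1,\dots$ choose $\zeta_k\in\partial f(x_k)$ and set
> $$x_{k+1}=\operatorname{proj}_X\Big(x_k-\alpha_k\frac{\zeta_k}{\|\zeta_k\|}\Big).$$

A run that reaches $\mathcal X^*$ is regarded as finished. We call an infinite run *admissible* if it lies in $\mathcal T\setminus\mathcal X^*$ for some tube $\mathcal T$. Throughout, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Put
$$\delta_k=\operatorname{dist}(x_k;\mathcal X^*),\qquad\bar\alpha_k=\sup_{j\ge k}\alpha_j,\qquad\kappa=\frac{(1-\beta)\mu}L\le1,\qquad B_k=\max\{\delta_k,2\bar\alpha_k/\kappa\}.$$
An index $k$ is *far* if $\delta_k\ge3\bar\alpha_k/\kappa$, and *near* otherwise.

**Lemma 4.1 (Basic inequalities).** Along an admissible run, $B_k$ is nonincreasing and tends to zero. Moreover,
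$$\sum_{j\ge k,\ j\text{ far}}\alpha_j\le2B_k/\kappa.$$

*Proof.* As in [9], nonexpansiveness of the projection and (2.3) give
$$\delta_{k+1}^2\le\delta_k^2-2\kappa\alpha_k\delta_k+\alpha_k^2.$$
If $\delta_k\ge\alpha_k/\kappa$, then $\delta_{k+1}\le\delta_k-\kappa\alpha_k/2$. Otherwise $\delta_{k+1}\le\delta_k+\alpha_k\le2\alpha_k/\kappa$. Hence $B_{k+1}\le B_k$, and $B_{k+1}\le B_k-\kappa\alpha_k/2$ at far indices. Summation gives the stated bound.

Since $\sum_k\alpha_k=\infty$, there are infinitely many near indices. At each of them $B_k\le3\bar\alpha_k/\kappa$, so $B_k\to0$. ∎

The same argument shows that a run stays in $\mathcal T$ whenever $x_0\in\mathcal T$ and $\bar\alpha_0\le\kappa R/2$.

### 4.1 Step-sizes that force convergence

**Theorem 4.2 (Convergence of the iterates).** Let Assumption 1.1 hold, and consider an admissible run. Let either

- **(a)** $\theta=\nu/(1+\nu)$, where $\nabla h$ is locally $\nu$-Hölder on $X$, or
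- **(b)** $\theta=1/(8n+3)$, with no further condition on $h$.

There is a constant $C$, depending only on the problem, the tube and $\theta$, such that
$$\sup_{j\ge k}\|x_j-x_k\|\le C\Big(\delta_k+\bar\alpha_k^\theta+\sum_{j\ge k}\alpha_j\bar\alpha_j^\theta\Big)\quad\text{whenever }\bar\alpha_k\le1.\tag{4.1}$$
In particular, if the step-sizes are nonincreasing and $\sum_k\alpha_k^{1+\theta}<\infty$, then $x_k$ converges to a point of $\mathcal X^*$.

*Proof.* Split the indices $j\ge k$ into the finite intervals on which $\varepsilon/2<\bar\alpha_j\le\varepsilon$, for $\varepsilon=1,\frac12,\frac14,\dots$. In each interval, set aside the far indices that precede its first near index, or all its indices if none is near. By Lemma 4.1, these steps have total length at most $2B_k/\kappa$.

The remaining steps of an interval form a stretch of the run on which
$$\alpha_j\le\varepsilon,\qquad\delta_j\le3\varepsilon/\kappa.$$
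Let $T$ be the sum of their step-sizes. It suffices to show that the stretch has diameter at most
$$C(T+1)\varepsilon^\theta,\tag{4.2}$$
since summation over $\varepsilon$ then gives (4.1). The diameter is always at most $T$, so we may assume that $\varepsilon$ is small.

*Case (a).* For $y\in\mathcal X^*$, (2.2) gives $\langle\zeta_j,y-x_j\rangle\le C\|y-x_j\|^{1+\nu}$. Together with (2.3), this yields
$$\|x_{j+1}-y\|^2\le\|x_j-y\|^2+C'\alpha_j\|x_j-y\|^{1+\nu}+\alpha_j^2.$$
Put $\ell=\varepsilon^{1-\sigma}$ and $T_0=\ell^{1-\nu}/(2C')=\varepsilon^{1-2\sigma}/(2C')$. For small $\varepsilon$ we have $\varepsilon\le T_0/2$. So the stretch splits into at most $1+2T/T_0$ blocks, each with step-size sum at most $T_0$.

In one block, let $y$ be a solution nearest to the first iterate, and let $\varrho$ be the largest distance of an iterate from $y$. Then
$$\varrho^2\le C\varepsilon^2+\tfrac12\ell^{1-\nu}\varrho^{1+\nu}+\varepsilon T_0\le C\ell^2+\tfrac12\ell^{1-\nu}\varrho^{1+\nu}.$$
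Thus $\varrho\le C\ell$. The stretch has diameter at most $C(\varepsilon^{1-\sigma}+T\varepsilon^\sigma)$, which implies (4.2).

*Case (b).* Put $\gamma_j=\alpha_j/\|\zeta_j\|$. Then $x_{j+1}-x_j=-\gamma_j(\zeta_j+q_j)$, where $q_j$ is normal to $X$ at $x_{j+1}$ and $\|q_j\|\le L$. Define
$$H_j=\rho h(x_j),\qquad p_j^+=\rho\nabla h(x_j),\qquad p_j^-=p_j^++\zeta_j+q_j.$$
These vectors are bounded by a constant $M$, since $\mathcal T$ is compact. For any iterate $x_l$ of the stretch,
$$H_l\ge H_j+\langle p_j^\pm,x_l-x_j\rangle-C\varepsilon.$$
For $p_j^+$, this is convexity of $h$. For $p_j^-$, use (2.2), the bound $f(x_l)-f(x_j)\le C\varepsilon$ from (2.3), and
$$\langle q_j,x_l-x_j\rangle\le\langle q_j,x_{j+1}-x_j\rangle\le L\varepsilon.$$

Interpolate $x_j$ and $H_j/M$ linearly on time intervals of length $M\gamma_j$, and hold $p_j^\pm/M$ constant on them. The hypotheses of Proposition 3.1 hold with error $C\varepsilon$, and the total time is at most $CT$ by (2.3). The choice $V=\varepsilon^{1/(8n+3)}$ gives (4.2). ∎

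### 4.2 Step-sizes that allow nonconvergence

**Theorem 4.3 (Nonconvergent runs).** Let $\nu\in(0,1]$ and $n\ge2\lfloor1/\nu\rfloor+8$. Let $\alpha_k$ be nonincreasing, with $\alpha_k\to0$ and $\sum_k\alpha_k^{1+\sigma}=\infty$. Then there is a problem satisfying Assumption 1.1, with $X=\mathbb R^n$ and $\rho=\mu=1$, such that

- $\nabla h$ is $\nu$-Hölder on $\mathbb R^n$, with some constant $G_h$;
- $\mathcal X^*$ is a Euclidean ball in a subspace of codimension three;
- some admissible run with step-sizes $\alpha_k$ does not converge.

The run also satisfies the requirements of [9] with $\beta=\frac12$. That is, $\delta_0<(2G_h)^{-1/\nu}$ and $\alpha_k\le\min\{1,1/L\}(2G_h)^{-1/\nu}$, where $L$ bounds the subgradients within distance $G_h^{-1/\nu}$ of $\mathcal X^*$.

*Proof.* We first construct the run and then interpolate an objective through it, as is done in performance estimation [13].

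The resulting constants $G_h$ and $L$ will depend only on $\nu$. Replacing $f$ and $h$ by $tf(\cdot/t)$ and $th(\cdot/t)$ multiplies the run, its step-sizes and the tube radii by $t$. We may therefore assume that $\alpha_0\le1$ is as small as the last assertion requires.

**Step 1: moves on a star.** Consider the unit vectors
$$u_\circ=(0,0,1),\qquad u(\phi)=\big(\tfrac{\sqrt3}2\cos\phi,\ \tfrac{\sqrt3}2\sin\phi,\ -\tfrac12\big).$$
We call them *legs*, and $u_\circ$ the *hub*. Any two legs have inner product at least $-\frac12$. They are *adjacent* if equality holds. Thus $u(\phi)$ is adjacent to the hub and to $u(\phi+\pi)$.

The iterates will have the form $x_k=(y_k,a_ku_k)\in\mathbb R^{n-3}\times\mathbb R^3$, with $a_k>0$ and $u_k$ a leg. A *move* of length $\alpha$ from $(y,au)$ is specified by a vector $v$ with $\|v\|\le1$ and a leg $u'$ adjacent to $u$.

- If $\alpha\le a\sqrt{1+\|v\|^2}$, put $\gamma=\alpha/\sqrt{1+\|v\|^2}$ and $g=u$. Move to $(y+\gamma v,(a-\gamma)u)$.
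- Otherwise, let $a'>0$ solve $a^2+aa'+a'^2+\|v\|^2(a+a'/2)^2=\alpha^2$. Put $\gamma=a+a'/2$ and $g=(au-a'u')/\gamma$. Move to $(y+\gamma v,a'u')$. We call this a *crossing*. Note that $a'\le\alpha$.

In both cases the displacement is $-\gamma(-v,g)$ and has length $\alpha$. Also $\langle g,u\rangle=1$ and $\|g\|\le2$, so $\alpha/3\le\gamma\le\alpha$. For every leg $u''$,
$$1-\langle g,u''\rangle\ge\min\{1,a/\alpha\}\,(1-\langle u,u''\rangle)\ge0.\tag{4.3}$$
For a crossing, this follows from the identity
$$\gamma(1-\langle g,u''\rangle)=a(1-\langle u,u''\rangle)+a'\big(\tfrac12+\langle u',u''\rangle\big).$$

We will use only rational values of $\|v\|$. For given $\alpha$ and $\|v\|$, each new radius comes from at most two old radii. Hence only countably many values of $a_0$ can ever lead to radius zero. Fix $a_0\in(0,\alpha_0)$ outside this set. Then $0<a_k\le\alpha_0$ for all $k$.

**Step 2: the track.** Take the constants of Proposition 3.5, and fix an integer $\Lambda\ge\max\{\Lambda_0,16C_2/c_0\}$. Put
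$$\varepsilon_i=2^{-i},\qquad I_i=\{k:\varepsilon_i/2<\alpha_k\le\varepsilon_i\},\qquad T_i=\sum_{k\in I_i}\alpha_k.$$
By hypothesis, $\sum_iT_i\varepsilon_i^\sigma=\infty$. The stages will be labeled by some of the integers $i\ge i_0$, where $i_0\ge2$ is large.

A cell $m$ of stage $i$ receives the pair of legs $\{u(\phi_m),u(\phi_m+\pi)\}$ and a number $\eta_m$, as follows:
$$\phi_m=\frac{m\bmod\Lambda}\Lambda,\qquad\eta_m=\bar\eta\qquad\text{if }m\text{ is drifting},$$
$$\phi_m=2+\frac1{\Lambda i+(m\bmod\Lambda)},\qquad\eta_m=\bar\eta\,i^{-4}\qquad\text{if }m\text{ is resting}.$$
The only other legs used will be the hub and $u(3/2)$. The legs of a drifting cell are at distance at least $c$ from all other legs used. For a resting cell the distance is at least $c/i^2$. We can therefore choose $\bar\eta\in(0,1]$, depending only on $\Lambda$, so that
$$1-\langle u,u''\rangle\ge16\eta_m\tag{4.4}$$
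whenever $u$ is a leg of cell $m$ and $u''\neq u$ is a leg in use.

Give the cell the size $A_m=\eta_m\varepsilon_i/(16C_2)$. Write $A$ and $A'=Ai^{-4}$ for the two sizes in stage $i$. This stage has $\lceil\Lambda A^{2\sigma}/A'\rceil$ resting cells and
$$M_i=\Big\lfloor\frac{\min\{T_i-322\Lambda i^4,\ \varepsilon_i^{-\sigma}\}}{160A^{1-2\sigma}}\Big\rfloor$$
drifting cells. It is omitted if $M_i<1$.

The sizes in stage $i$ add up to at most $C\varepsilon_i^\sigma$. So $\sum_mA_m\le1$ if $i_0$ is large. We also take $i_0$ so large that $\varepsilon_i\le A_m^{1-2\sigma}$ for every cell of stage $i$. Moreover,
$$M_iA^{1-\sigma}\ge c\min\{T_i\varepsilon_i^\sigma,1\}-Ci^4\varepsilon_i^\sigma.\tag{4.5}$$
Hence there are infinitely many stages, and the sum of $\ell_m$ over the drifting cells is infinite.

Start with $\xi_0=0$ and change $\xi$ by $c_1\ell_m$ in each drifting cell. Move upward until $\xi$ exceeds $1$, then downward until it is negative, and so on. This defines a track on which $\xi_m$ does not converge. Let $h_0$ be the function given by Proposition 3.5.

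If distinct cells $m,m'$ have the same pair of legs, then
$$\eta_m=\eta_{m'}\qquad\text{and}\qquad|s_m-s_{m'}|\ge\Lambda\max\{A_m,A_{m'}\}.\tag{4.6}$$
Indeed, within one stage they are of the same type and at least $\Lambda$ cells apart. In different stages they are both drifting, and the resting cells of the earlier stage lie between them.

**Step 3: the run.** Start at $x_0=(z_0,a_0u_\circ)$. When no cell is being processed, take $v=0$ and alternate between the hub and $u(3/2)$ at crossings.

Stage $i$ is processed with the steps of $I_i$. Write $\varepsilon=\varepsilon_i$. First wait for a crossing, which uses total step length at most $2$. From then on $a_k\le\varepsilon$ in $I_i$, and with $v=0$ a crossing occurs within two steps.

Cell $m$ starts with $y$ within distance $\ell_m$ of $z_m$. If the cell is drifting, its *target* is $z_{m+1}$. If it is resting, the target has the current first coordinate and the remaining coordinates $W(s_{m+1})$. The segment from $y$ to the target has length at most $3\ell_m$ and lies within distance $2\ell_m$ of $z_m$. Let $e$ be its unit direction, with $e=0$ if the segment is a point.

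With $v=0$, pass through the hub to the leg $u(\phi_m)$. At later crossings, alternate between the two legs of the cell. The indices spent on these legs are the *indices of the cell*. At the first of them put $b_k=C_2A_m$, and then let
$$b_{k+1}=b_k+(1+\eta_m)\langle v_k,y_{k+1}-y_k\rangle.$$
An index of the cell is *active* if $\eta_ma_k>b_k$. All other indices of the run are *inactive*, and there we take $v_k=0$.

At active indices take $v_k=t_ke$, with $t_k$ chosen as follows.

1. Use a fixed rational $t\in[V_m/4,V_m/2]$, as long as the move stops short of the target.
2. At the first active index where it would not, use a rational $t_k\in[0,t]$ that lands on the segment close to the target. The allowed error is half the smallest $\ell_{m'}$ in the current and the next stage. This is possible because the move depends continuously on $t_k$.
3. Afterwards use $t_k=0$, and return to the hub at the next crossing.

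Resting cells leave the first coordinate unchanged. The errors in $\xi$ and in $\omega$ are thus both at most $\ell_{m+1}/2$, and the next cell can start.

At all indices of the cell,
$$C_2A_m\le b_k\le C_2A_m+3V_m\ell_m\le2C_2A_m.\tag{4.7}$$
So an active index has $a_k>\varepsilon/16$, and an inactive index of the cell has $a_k\le\varepsilon/8$. In the latter case the move is a crossing with $a_{k+1}\ge\alpha_k-a_k>\varepsilon/8$. Hence no two consecutive indices of a cell are inactive.

Each move of type 1 advances $y$ by at least $V_m\varepsilon/24$. The whole cell therefore takes at most $144A_m^{1-2\sigma}/\varepsilon+8$ steps, of total length less than $160A_m^{1-2\sigma}$. The resting cells of the stage use total length at most $320\Lambda i^4$. By the choice of $M_i$, the stage is completed within $I_i$.

The sequence $x_k$ is now defined. It does not converge, because $y_k$ passes within distance $\ell_m\to0$ of every $z_m$.

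**Step 4: the objective.** Let $N$ be the gauge of the convex hull of all legs. It is finite, satisfies $N(w)\ge\|w\|$, and equals $1$ on every leg. Let $Y\subset\mathbb R^{n-3}$ be a closed ball centered at the origin and containing all $y_k$. Its radius can be chosen to depend only on $\nu$.

For an active index $k$ of cell $m$, put
$$E_k(y)=b_k+(1+\eta_m)\langle v_k,y-y_k\rangle+D_{h_0}(y,y_k),\qquad F_k(y,w)=(1+\eta_m)\langle g_k,w\rangle-E_k(y).$$
For $x=(y,w)$, define
$$f(x)=\max\Big\{N(w)+\operatorname{dist}(y;Y),\ \sup_{k\text{ active}}F_k(x)\Big\},\qquad h(x)=h_0(y)+\sqrt{1+\|x\|^2}.$$
The function $h$ is a Legendre kernel with a $\nu$-Hölder gradient. Each $F_k+h_0$ is affine, with coefficients bounded in terms of $\nu$. So $f+h$ is finite and convex, and the constants $G_h$ and $L$ can be chosen to depend only on $\nu$.

By (3.6) and (4.7), $E_k\ge0$ everywhere. Hence $f$ vanishes on $Y\times\{0\}$. Since $f(x)\ge\operatorname{dist}(x;Y\times\{0\})$, Assumption 1.1 holds with $\mathcal X^*=Y\times\{0\}$ and $\mu=1$.

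**Step 5: the sequence is a run of PSGA.** Put $f_j=(1+\eta_m)a_j-b_j$ if $j$ is an active index of cell $m$, and $f_j=a_j$ if $j$ is inactive. At every index of cell $m$ we then have
$$f_j=\max\{a_j,\ (1+\eta_m)a_j-b_j\}.$$
We claim that $F_k(x_j)\le f_j$ for every active $k$ and every $j$. Let $m$ be the cell of $k$. There are three cases.

*Case (i): $u_j\neq u_k$.* Since $a_k/\alpha_k>1/16$, (4.3) and (4.4) give $\langle g_k,u_j\rangle\le1-\eta_m$. As $E_k\ge0$, we get $F_k(x_j)\le a_j\le f_j$.

In the remaining cases $u_j=u_k$, so $F_k(x_j)=(1+\eta_m)a_j-E_k(y_j)$. The cell of $j$ has the same value of $\eta$, so it suffices to prove $E_k(y_j)\ge b_j$.

*Case (ii): $j$ belongs to cell $m$.* All moves of $y$ in this cell are in the direction $e$, and the speeds at its active indices are nonincreasing. Whether $j\ge k$ or $j<k$, the recursion for $b$ gives
$$b_j\le b_k+(1+\eta_m)\langle v_k,y_j-y_k\rangle\le E_k(y_j).$$

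*Case (iii): $j$ belongs to another cell $m'$ with the same legs.* By (3.7), (4.6) and (4.7),
$$E_k(y_j)\ge\big(\tfrac{c_0}4\Lambda-2C_2\big)\max\{A_m,A_{m'}\}\ge2C_2A_{m'}\ge b_j.$$

The claim shows that $f(x_j)=f_j$ for all $j$. If $j$ is active in cell $m$, the $C^1$ function $F_j$ touches $f$ from below at $x_j$. Therefore $(1+\eta_m)(-v_j,g_j)\in\partial f(x_j)$. If $j$ is inactive, (4.3) gives $\langle g_j,w\rangle\le N(w)\le f(y,w)$, with equality at $x_j$. Therefore $(0,g_j)\in\partial f(x_j)$.

In both cases the move from $x_j$ is a PSGA step of size $\alpha_j$. Finally, $\delta_k=a_k\in(0,\alpha_0]$. For small $\alpha_0$, the run is thus admissible and satisfies the stated bounds. ∎

### 4.3 Exact conditions and rates

Call a step-size sequence *safe* for a class of problems if every admissible run with these step-sizes converges, on every problem of the class.

**Corollary 4.4 (Exact step-size conditions).** Let $\alpha_k$ be nonincreasing, vanishing and nonsummable, and consider problems satisfying Assumption 1.1.

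- **(a)** Let $n\ge2\lfloor1/\nu\rfloor+8$. The sequence is safe for the problems in $\mathbb R^n$ with a locally $\nu$-Hölder kernel gradient if and only if
$$\sum_k\alpha_k^{1+\nu/(1+\nu)}<\infty.$$
- **(b)** The sequence is safe for all problems in all dimensions if and only if $\sum_k\alpha_k^p<\infty$ for every $p>1$.

*Proof.* Part (a) combines Theorems 4.2(a) and 4.3. In (b), sufficiency is Theorem 4.2(b). For necessity, suppose that the series diverges for some $p>1$, and apply Theorem 4.3 with $\nu$ so small that $1+\sigma\le p$. ∎

**Corollary 4.5 (Power step-sizes).** Let $\alpha_k=\lambda(k+k_0)^{-r}$, with $\lambda,k_0>0$ and $0<r\le1$, and consider problems satisfying Assumption 1.1.

- **(a)** The sequence is safe for all problems in $\mathbb R^n$ if $r>1-\frac1{8n+4}$. For $n\ge10$, it is not safe if $r<1-\frac1{\lfloor n/2\rfloor-1}$.
- **(b)** Let $\theta$ be as in Theorem 4.2, and let $r(1+\theta)>1$. Every admissible run has a limit $x^*$, and
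$$\|x_k-x^*\|=O\big(k^{1-r(1+\theta)}\big).$$
- **(c)** For $\nu$-Hölder kernel gradients and $\theta=\sigma$, the order in (b) is attained if $\frac1{1+\sigma}<r<1$ and $n\ge2\lfloor1/\nu\rfloor+8$.

*Proof.* (a) The first statement follows from Theorem 4.2(b). For the second, put $d=\lfloor n/2\rfloor-2\ge3$. Since $r<d/(d+1)$, we can choose $\sigma\in(1/d,\frac12]$ with $r(1+\sigma)\le1$. Theorem 4.3 applies with $\nu=\sigma/(1-\sigma)$.

(b) The sums $\sum_{k/2\le j\le k}\alpha_j$ are bounded away from zero, while $B_k\to0$. By Lemma 4.1, for large $k$ there is a near index between $k/2$ and $k$. Hence $\delta_k=O(\alpha_k)$, and (4.1) gives the rate.

(c) Use the construction of Theorem 4.3. Now $T_i$ has order $\varepsilon_i^{1-1/r}$, so every large $i$ gives a stage, and $\sum_iT_i\varepsilon_i^\sigma<\infty$. For large $i_0$, the sequence $\xi_m$ never reaches $1$ and is nondecreasing. For large $i$ and $k\in I_i$, inequality (4.5) for stage $i+1$ gives
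$$\|x_k-x^*\|\ge cT_{i+1}\varepsilon_i^\sigma-Ci^4\varepsilon_i^\sigma\ge c'k^{1-r(1+\sigma)}.\qquad∎$$

For example, over kernels with a $\frac13$-Hölder gradient in $\mathbb R^{14}$, steps of order $k^{-r}$ are safe exactly when $r>4/5$. Square-summability requires only $r>1/2$.

## 5 Concluding remarks

For sharp relatively weakly convex problems with a compact solution set, approaching that set and converging to a point of it require different step-sizes. For nonincreasing, vanishing and nonsummable steps, we found the exact requirement for $\nu$-Hölder kernel gradients in dimensions $n\ge2\lfloor1/\nu\rfloor+8$, and for arbitrary kernels across all dimensions.

Two questions remain open. For a fixed dimension and arbitrary kernels, Corollary 4.5 determines the gap between the critical exponent and $1$ only up to a constant factor. Also, the nonconvergent runs use a particular initial point and particular subgradients, as Algorithm 1 permits. We do not know whether nonconvergence can persist under random initialization.
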